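# Learning Isolated Shared Subgraphs in Ising Model Pairs at All Temperatures

Claude

*Autonomous unpublished manuscript*

## Abstract

Two Ising models on the same $p$ vertices may have only a small subgraph in common, and that subgraph may be the only object of interest. Varıcı, Sihag and Tajer (2021) bound the number of samples needed to learn it when it is isolated, with a proof that assumes correlation decay. This paper removes that assumption, weakens the isolation condition, and determines the minimax sample complexity up to absolute constants for every coupling $\lambda>0$. In their setting, with $\lambda\le1$, maximum degree $d$, a bound $q\ge4d$ on the number of shared vertices, and error probability $\delta$, the sample complexity is

$$\Theta\left(\frac{e^{4\lambda d}}{\lambda^2}\log\frac q\delta+\frac1{\lambda^2}\Big(1+\frac{e^{4\lambda d}}{d^2}\Big)\log p\right).$$

The coefficient of $\log p$ is smaller, by a factor of order $\min\{e^{4\lambda d},d^2\}$, than for any method that learns the individual graphs. A polynomial-time algorithm attains this coefficient, at the price of a larger coefficient of $\log(q/\delta)$.

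## 1 INTRODUCTION

A graphical model describes the conditional dependence among random variables by a graph. When one system is observed through two modalities, or before and after an intervention, the data come from two graphs on the same vertices, and their common edges represent the interactions that persist. This paper asks how much less data the common edges require than the graphs themselves.

Learning one Ising model with $p$ vertices, maximum degree $d$, and coupling $\lambda$ has been studied extensively. Information-theoretic limits are given in (Santhanam and Wainwright, 2012), and efficient algorithms in (Bresler, 2015; Vuffray et al., 2016; Klivans and Meka, 2017; Wu et al., 2019). For instance, interaction screening uses $\mathrm{poly}(d)\,\lambda^{-2}e^{6\lambda d}\log p$ samples when $\lambda\le1$ (Vuffray et al., 2016; Lokhov et al., 2018). Limits on adaptive sampling appear in (Scarlett and Cevher, 2017). In all of these guarantees, a factor at least exponential in $\lambda d$ multiplies $\log p$.

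For several related models, joint estimation of the full graphs is treated in (Danaher et al., 2014; Guo et al., 2015; Sihag and Tajer, 2019), and transfer to a target graph in (Kim and Park, 2026). Another line of work tests or estimates the difference between two models (Liu et al., 2014; Daskalakis et al., 2019; Gangrade et al., 2020).

The closest work is (Varıcı et al., 2021), which introduced the shared subgraph problem. Its Theorem 1 states that an isolated shared subgraph on $q$ vertices can be learned from

$$O\Big(\frac1{\lambda^2}\exp(\lambda d)\log\frac{\rho q}{\lambda}\Big)+O\Big(\frac1{\lambda^2}\log p\Big)\tag{1}$$

samples, where $\rho$ is a confidence parameter. The exponential factor comes from (Klivans and Meka, 2017), where it is $\exp(O(\lambda d))$. The proof, through Lemmas 2 and 3 of that paper, also assumes $\tanh\lambda\le1/(L+1)$, where $L$ is the largest number of paths between two vertices. A single clique on $d+1$ vertices already gives $L\ge(d-1)!$. Moreover, the proof separates edges from non-edges by their correlations, so it applies where thresholding recovers both graphs in full.

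In contrast, we assume no correlation decay, and we obtain three results.

- Theorem 1 gives matching upper and lower bounds in all parameters, under a family of isolation conditions of which the earlier one is the strongest. In the earlier setting, the term $\lambda^{-2}\log p$ in (1) is achievable on all graphs exactly when $\lambda d\le\frac12\log d+O(1)$.
- Theorem 2 shows that, with adaptive sampling, the average number of measurements per vertex has the two-term form of (1) at every temperature.
- Theorem 3 gives a polynomial-time algorithm that allows unknown, non-uniform couplings and has the optimal coefficient of $\log p$ when $\lambda\le1$.

The gain has a simple source. Correlations reveal the connected components at any temperature. To mistake an unshared component for a shared one, a decoder must then be wrong about many edges at once. Edges are hard to learn only where degrees are large, and a component with large degrees has many edges.

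## 2 GRAPHICAL MODELS

We identify a graph with its edge set. Let $E_1$ and $E_2$ be graphs on $V=\{1,\dots,p\}$ with maximum degree at most $d$, where $d\ge2$. The shared subgraph is $E_{\rm s}=E_1\cap E_2$, and $V_{\rm s}$ is the set of endpoints of its edges.

**Ising model:** For nonnegative couplings $\theta=(\theta_{uv})$, define

$$P_\theta(x)=\frac1{Z(\theta)}\exp\Big(\sum_{u<v}\theta_{uv}x_ux_v\Big),\qquad x_u\in\{-1,1\}.$$

For a graph $G$, we write $P_G$ for the model with $\theta=\lambda\mathbf 1_G$. The samples from $P_{E_1}$ and $P_{E_2}$ are independent, and $\lambda>0$ is known. Throughout,

$$\tau\triangleq\tanh\lambda,\qquad K\triangleq e^{4\lambda(d-1)}.\tag{2}$$

The constants $c,C$, and those in $O,\Omega,\Theta$, are positive and absolute.

**Definition 1 ($r$-isolation).** *For $r\in\{1,\dots,d\}$, the pair $(E_1,E_2)$ is $r$-isolated if*

1. *no edge of $E_1\cup E_2$ joins $V_{\rm s}$ to $V\setminus V_{\rm s}$, and*
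2. *$\deg_{E_{\rm s}}(u)\ge\frac rd\deg_{E_i}(u)$ for all $u\in V_{\rm s}$ and $i\in\{1,2\}$.*

*The class $\mathcal I(p,q,d,r)$ consists of the $r$-isolated pairs with $|V_{\rm s}|\le q$.*

For $r=d$, every edge at a shared vertex is shared, which is the setting of (Varıcı et al., 2021, Theorem 1). For $r=1$, the second condition is vacuous, and the graphs may have arbitrary exclusive edges inside $V_{\rm s}$.

## 3 OBJECTIVES AND METRICS

**Graph decoding.** In each round, a decoder selects a set of vertices, possibly at random and based on earlier observations. It observes these vertices in one fresh sample from each model. After at most $n$ rounds, it returns an estimate $\hat E_{\rm s}$. We call it *$\delta$-reliable* if $\mathbb P(\hat E_{\rm s}\ne E_{\rm s})\le\delta$ for every pair in the class. We assume $2\le q\le p$ and $0<\delta\le1/10$.

**Performance metrics.** We use the two metrics of (Varıcı et al., 2021):

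- the number of rounds $n$, which is the sample complexity;
- the number of measurements $\mathsf N$, which is the sum of the sizes of the selected sets.

## 4 STRUCTURE LEARNING

Algorithm 1 first splits $V$ into components. It then tests the small components on batches of increasing size and stops observing those that fail, in the manner of sequential elimination (Haupt et al., 2011).

### 4.1 Connectivity-based Pruning

Let $\hat\mu^i_{uv}$ be the empirical mean of $X_uX_v$ over $n_0$ full samples from model $i$. Join $u$ and $v$ if $\max_i\hat\mu^i_{uv}\ge\tau/2$. At low temperature this graph can have many spurious edges, but its components are correct.

**Lemma 1.** *With probability at least $1-p^2e^{-n_0\tau^2/8}$, this graph has the same connected components as $E_1\cup E_2$.*

*Proof.* Correlations in a ferromagnet are nondecreasing in the couplings (Griffiths, 1967). Hence an edge of $E_i$ has correlation at least $\tau$ in model $i$. Vertices in different components of $E_1\cup E_2$ have correlation zero in both models. By Hoeffding's inequality, a one-sided deviation of $\tau/2$ has probability at most $e^{-n_0\tau^2/8}$. A union bound finishes the proof. □

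By isolation, each component $U$ of $E_1\cup E_2$ is either *shared*, meaning $U\subseteq V_{\rm s}$, or *unshared*, meaning $U\cap V_{\rm s}=\emptyset$. The marginal of model $i$ on $U$ is the Ising model of the induced graph $E_i[U]$.

### 4.2 Likelihood-guided Structure Learning

All graphs in this subsection have vertex set $U$ and maximum degree at most $d$.

**Admissible pairs.** Call $(H_1,H_2)$ *admissible* if every $u\in U$ satisfies

$$\deg_{H_1\cap H_2}(u)\ge\max\Big\{1,\ \frac rd\deg_{H_1}(u),\ \frac rd\deg_{H_2}(u)\Big\}.$$

The true pair is admissible on a shared component and edge-disjoint on an unshared one.

**Certification.** Define

$$s\triangleq\frac1{2\max\{1,\lambda\}},\qquad B(H,G)\triangleq-\log\sum_xP_H(x)^{1-s}P_G(x)^s.\tag{3}$$

Samples $x(1),\dots,x(n)$ *certify* $H$ if

$$\sum_{\ell=1}^n\log\frac{P_H(x(\ell))}{P_G(x(\ell))}\ge\frac{nB(H,G)}{2s}\qquad\text{for every }G\ne H.\tag{4}$$

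A certified graph is the unique maximizer of the likelihood, so there is at most one. The next lemma, proved in Appendix B, is the main estimate. Its second part measures the cost of making an unshared component look shared.

**Lemma 2.** *There is an absolute constant $c_1>0$ such that, for all $H$ and $G$,*

$$B(H,G)\ge c_1\tau^2\,|H\Delta G|/K.\tag{5}$$

*Moreover, if $(H_1,H_2)$ is admissible and $G_1\cap G_2=\emptyset$, then*

$$B(H_1,G_1)+B(H_2,G_2)\ge\beta\triangleq c_1\tau^2\min\{1,\ rd/K\}.\tag{6}$$

**Batch sizes.** Define

$$\Phi\triangleq\frac K{\tau^2}\log\frac q\delta+\Big(\frac1{\tau^2}+\frac K{rd\,\lambda\tau}\Big)\log p.\tag{7}$$

Put $C_1=20/c_1$ and

$$n_0=\lceil8\tau^{-2}\log(p^3/\delta)\rceil,\qquad n_1=\lceil C_1K\tau^{-2}\log(q/\delta)\rceil,\qquad n_j=2^{j-1}n_1.$$

Let $J$ be the first $j\ge1$ with $n_j\ge C_1\Phi$.

> **Algorithm 1: Learning the shared subgraph**
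>
> 1. Estimate the components from $n_0$ full samples as in Section 4.1. Retain those with $2\le|U|\le q$.
> 2. For $j=1,\dots,J$, observe the retained components for $n_j$ fresh rounds. Continue to retain $U$ only if its two batches certify graphs $H_1,H_2$ that form an admissible pair.
> 3. Return the union, over the retained components, of the last graphs $H_1\cap H_2$.

### 4.3 Sample Complexity

The sufficient conditions below are proved in Appendix B, and the necessary conditions in Appendix C.

**Theorem 1 (Minimax sample complexity).** *For every $\lambda>0$, $d\ge2$, and $r\in\{1,\dots,d\}$, Algorithm 1 is $\delta$-reliable on $\mathcal I(p,q,d,r)$ and uses $O(\Phi)$ rounds. If $q\ge4d$, every $\delta$-reliable decoder needs $\Omega(\Phi)$ rounds.*

The condition $q\ge4d$ is mild, since a shared vertex of degree $d$ already forces $q\ge d+1$.

**Theorem 2 (Number of measurements).** *For every pair in $\mathcal I(p,q,d,r)$, Algorithm 1 satisfies*

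$$\frac{\mathbb E[\mathsf N]}p=O\Big(\frac K{\tau^2}\log\frac q\delta+\frac1{\tau^2}\log p\Big).$$

*If $p\ge8$, every $\delta$-reliable decoder has $\mathbb E[\mathsf N]/p\ge(\log p)/(10\tau^2)$ on some pair in the class. The bounds match when $\log p\ge K\log(q/\delta)$.*

Algorithm 1 searches over $q^{O(qd)}$ graphs per component. Algorithm 2, given in Appendix A, avoids this search and does not need to know the couplings.

**Theorem 3 (Polynomial time).** *Let $0<\alpha\le\min\{1,\omega\}$. Suppose that the models have unknown couplings $\theta^1,\theta^2\ge0$, with nonzero entries at least $\alpha$ and with $\sum_v\theta^i_{uv}\le\omega$ for all $u,i$. Suppose also that $|V_{\rm s}|\le q$ and that $\theta^1_{uv}=\theta^2_{uv}$ whenever $u\in V_{\rm s}$. Then, with probability at least $1-\delta$, Algorithm 2 finds $V_{\rm s}$ in time $O(np^2)$ from*

$$n=O\Big(\frac{e^{8\omega}}{\alpha^2}\log\frac q\delta+\Big(\frac1{\alpha^2}+\frac{e^{4\omega}}{\omega^2}\Big)\log p\Big)\tag{8}$$

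*samples. With $e^{8\omega}$ replaced by $e^{22\omega}$, it also finds $E_{\rm s}$ in time polynomial in $n$ and $p$.*

**Remark 1.** For $\alpha=\lambda\le1$ and $\omega=\lambda d$, the coefficient of $\log p$ in (8) matches that in (7) with $r=d$, and is therefore optimal. The coefficient of $\log(q/\delta)$ in Theorem 3 is not optimal, and we have not tried to minimize the exponent 22.

## 5 COMPARISONS

**Comparison with the earlier bound.** For $r=d$ and $\lambda\le1$, (7) reduces to the rate in the abstract. Its coefficient of $\log p$ is $O(\lambda^{-2})$ if and only if $e^{4\lambda d}=O(d^2)$. Thus the second term of (1) extends to all graphs up to $\lambda d=\frac12\log d+O(1)$. For large $d$, this is well beyond the uniqueness threshold $(d-1)\tanh\lambda=1$. Past that point, no decoder achieves (1) with absolute constants under isolation alone.

**Shared versus independent structure learning.** The gain in Theorem 1 cannot be obtained by improving single-graph algorithms, and it requires some form of isolation.

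**Proposition 1.** *Let $p\ge4d$. Recovering $E_1$ with error probability at most $\delta$ requires $\Omega\big(\frac K{\lambda\tau}\log\frac p\delta\big)$ rounds. The same holds for recovering $E_{\rm s}$ if isolation is dropped, even when $|V_{\rm s}|\le2$.*

For example, take $r=d$ and $\lambda=(\log d)/(2d)$. Learning either graph needs $\Omega(\lambda^{-2}d^2\log p)$ samples. The shared subgraph needs only $O(\lambda^{-2}(d^2\log(q/\delta)+\log p))$.

**A conflicting bound.** Theorem 3(a) in the arXiv version of (Santhanam and Wainwright, 2012) states that order $d\,e^{2\lambda d}\sinh^{-2}(\lambda/2)\log p$ samples suffice for one graph with known couplings. This conflicts with our lower bounds at low temperature, and a direct example shows that it cannot hold there. A sample from a 6-cycle is non-constant with probability $O(e^{-4\lambda})$. Distinguishing two 6-cycles on the same vertices therefore takes $\Omega(e^{4\lambda})$ samples, whereas that expression is $O(e^{3\lambda})$ as $\lambda\to\infty$. We do not use that result.

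## 6 CONCLUSION

The sample complexity of learning an isolated shared subgraph has been determined up to absolute constants at every temperature. It has been shown to be smaller than that of learning either graph, and the range in which the coefficient of $\log p$ remains of order $\lambda^{-2}$ has been identified. Two questions are left open here: whether all of (7) can be attained in polynomial time, and what the optimal number of measurements is when $\log p\ll K\log(q/\delta)$.

## A Algorithm Details

Each step of Algorithm 2 uses $n$ fresh rounds. Steps 3 and 4 use only the first model, restricted to $\hat V_{\rm s}$.

> **Algorithm 2: Learning the shared subgraph in polynomial time**
>
> 1. Estimate the components as in Section 4.1, with $\tanh\alpha$ in place of $\tau$.
> 2. Let $\hat V_{\rm s}$ be the union of the components $U$ with $|U|\ge2$ and $\max_{u,v\in U}|\hat\mu^1_{uv}-\hat\mu^2_{uv}|\le\alpha e^{-4\omega}/4$.
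> 3. For each $u\in\hat V_{\rm s}$, minimize the empirical mean of $\log\cosh\langle w,X_{-u}\rangle-X_u\langle w,X_{-u}\rangle$ over $\|w\|_1\le\omega$, to additive accuracy $\omega/\sqrt n$. Call the result $(\hat\theta_{uz})_z$.
> 4. For each pair $u,v\in\hat V_{\rm s}$, put $\hat a=\sum_{z\ne u,v}\hat\theta_{uz}X_z$ and $\hat b=\sum_{z\ne u,v}\hat\theta_{vz}X_z$. Output $uv$ if the empirical mean of $T_{uv}=X_uX_v\exp(-\hat aX_u-\hat bX_v)$ exceeds $\frac12e^{-2\omega}\tanh\alpha$.

Step 2 resembles the localization test of (Daskalakis et al., 2019). What is new is its error exponent on unshared components. Step 3 is the logistic regression analyzed in (Wu et al., 2019). Step 4 is a pairwise form of interaction screening (Vuffray et al., 2016). Its bias is a product of two estimation errors, as in doubly robust estimation (Tchetgen Tchetgen et al., 2010).

## B Sample Complexity Analysis

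As in (Santhanam and Wainwright, 2012), we bound a divergence between two models in terms of their differing edges and then sum over graphs. The divergence bound comes from a variance inequality. Related inequalities, without the sharp dependence on temperature, appear in (Dagan et al., 2021).

### B.1 A Variance Inequality

**Lemma 3.** *Let $\theta\ge0$ and $w_u=\sum_v\theta_{uv}$. For all real coefficients $a_{uv}$,*

$$\operatorname{Var}_\theta\Big(\sum_{u<v}a_{uv}X_uX_v\Big)\ge\sum_{u<v}a_{uv}^2\,e^{-2(w_u+w_v)}.$$

*Proof.* We use the coupling of (Edwards and Sokal, 1988). Given $X$, declare each pair with $X_u=X_v$ open with probability $1-e^{-2\theta_{uv}}$, independently. Given the open pairs, $X$ is constant on each open cluster, and the cluster signs are independent and uniform.

The quadratic form is then a multilinear polynomial in these signs. If $\{u\}$ and $\{v\}$ are both singleton clusters, the coefficient of $X_uX_v$ is $a_{uv}$. By Parseval's identity, the conditional variance is at least the sum of $a_{uv}^2$ over such pairs. For every value of $X$, the vertices $u$ and $v$ are both singletons with probability at least $e^{-2(w_u+w_v)}$. The law of total variance completes the proof. □

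For couplings $\theta,\theta'\ge0$, put $\theta(t)=(1-t)\theta+t\theta'$ and $\psi(t)=\log Z(\theta(t))$. Then $\psi''(t)$ is the variance of $\sum(\theta'_{uv}-\theta_{uv})X_uX_v$ under $P_{\theta(t)}$. For any $s\in(0,1)$,

$$-\log\sum_xP_\theta^{1-s}P_{\theta'}^s=(1-s)\psi(0)+s\psi(1)-\psi(s)=\int_0^1\min\{(1-s)t,\ s(1-t)\}\,\psi''(t)\,dt.\tag{9}$$

### B.2 Proof of Lemma 2

Take $\theta=\lambda\mathbf 1_H$, $\theta'=\lambda\mathbf 1_G$, and $f=\sum_{uv\in G}X_uX_v-\sum_{uv\in H}X_uX_v$. Restrict the integral in (9) to $[0,s]$. Since $s\le1/2$ and $s\lambda\ge\tau/2$,

$$B(H,G)\ge\frac{\tau^2}{16}\min_{0\le t\le s}\operatorname{Var}_{\theta(t)}f.\tag{10}$$

Hence, whenever $k_u\ge\max\{\deg_H(u),\deg_G(u)\}$ for all $u$, Lemma 3 gives

$$B(H,G)\ge\frac{\tau^2}{16}\sum_{uv\in H\Delta G}e^{-2\lambda(k_u+k_v)}.\tag{11}$$

**Proof of (5).** For $\lambda\le1$, use (11) with $k_u=d$. Now let $\lambda>1$, fix $t\le s=1/(2\lambda)$, and write $P=P_{\theta(t)}$.

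*Deleted edges.* Let $A=H\setminus G$, and let $x^S$ denote $x$ with the spins in $S$ flipped. For $uv\in A$, define

$$\eta_{uv}(x)=\frac{x_ux_v}4\sum_{S\subseteq\{u,v\}}\frac{P(x^S)}{P(x)}.$$

A change of variables shows that, for every function $g$,

$$\mathbb E\big[|\eta_{uv}|\,g\big]=\frac14\sum_{S\subseteq\{u,v\}}\mathbb E\,g(X^S).\tag{12}$$

In particular, $\mathbb E[\eta_{uv}X_uX_v]=\mathbb E|\eta_{uv}|=1$. Applying (12) to $X_uX_vg$ shows that $\mathbb E[\eta_{uv}g]=0$ if $g$ does not depend on $x_u$, or does not depend on $x_v$. Thus $\eta=\sum_{uv\in A}\eta_{uv}$ satisfies $\mathbb E\eta=0$ and $\mathbb E[\eta f]=-|A|$.

We bound $\mathbb E\eta^2$ using three observations about $uv,yz\in A$.

1. Flipping one spin changes $P$ by a factor of at most $e^{2\lambda d}\le K$. Since $\theta_{uv}(t)\ge\lambda-\frac12$, flipping both $u$ and $v$ changes it by a factor of at most $e^2K$. Hence $|\eta_{uv}|\le e^2K$, and $\mathbb E|\eta_{uv}\eta_{yz}|\le e^2K$.
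2. Flipping a spin outside $\{y,z\}$ changes $|\eta_{yz}|$ by a factor of at most $e^{8\lambda}$. Flipping $y$ or $z$ changes it by a factor of at most $e^{2\lambda d}$. For $uv\ne yz$, (12) therefore gives $\mathbb E|\eta_{uv}\eta_{yz}|\le e^{2\lambda d+16\lambda}$. This is at most $Ke^{-d}$ when $d\ge20$.
3. The function $\eta_{uv}$ depends on at most $4d$ spins. We have $\mathbb E[\eta_{uv}\eta_{yz}]=0$ unless both $y$ and $z$ are among them, which leaves at most $2d^2$ edges $yz\in A$.

Use the first and third observations when $d<20$, and all three when $d\ge20$. In both cases, $\mathbb E\eta^2\le CK|A|$. The Cauchy–Schwarz inequality gives $\operatorname{Var}f\ge|A|/(CK)$.

*Added edges.* Let $A'$ consist of the edges of $G\setminus H$ whose endpoints both have $H$-degree at most $d-1$. Under $\theta(t)$, such an endpoint has total coupling at most $\lambda(d-1)+\frac12$. Lemma 3 gives $\operatorname{Var}f\ge|A'|/(e^2K)$.

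A vertex of $H$-degree $d$ meets at least as many edges of $A$ as of $G\setminus H$. Therefore $|G\setminus H|\le|A'|+2|A|$, and $|H\Delta G|\le|A'|+3|A|$. The two variance bounds and (10) now yield (5).

**Proof of (6).** Let $\Gamma=(H_1\Delta G_1)\cup(H_2\Delta G_2)$ and $\gamma_u=\deg_\Gamma(u)$. Let $k_u$ be the largest degree of $u$ in the four graphs, and put $D=\max_uk_u<|U|$.

Since $G_1\cap G_2=\emptyset$, we have $H_1\cap H_2\subseteq\Gamma$. Admissibility gives $\gamma_u\ge1$ and $\deg_{H_i}(u)\le(d/r)\gamma_u$. Also, $\deg_{G_i}(u)\le\deg_{H_i}(u)+\gamma_u$. Hence

$$\gamma_u\ge\max\{1,\ rk_u/(2d)\}.\tag{13}$$

*Case $\lambda\le1$.* By (11) and (13), for some $k\le D$ the left side of (6) is at least

$$\frac{\tau^2}{32}e^{-2\lambda D}\sum_{u\in U}\gamma_ue^{-2\lambda k_u}\ \ge\ \frac{\tau^2}{64}\big[De^{-2\lambda D}\big]\big[\max\{1,rk/d\}\,e^{-2\lambda k}\big].$$

Put $y=de^{-2\lambda d}$, and note that $xe^{-2\lambda x}$ decreases for $x\ge1/\lambda$. The first bracket is at least $e^{-2}$ if $\lambda D\le1$, and at least $y$ otherwise. The second is at least $e^{-2}$ if $\lambda k\le1$, and at least $ry/d$ otherwise. Since $k\le D$, their product is at least

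$$e^{-4}\min\{1,\ y,\ ry^2/d\}=e^{-4}\min\{1,\ rd\,e^{-4\lambda d}\}\ge e^{-8}\min\{1,\ rd/K\}.$$

*Case $\lambda>1$.* If $d\le3$, or if $k_u>d/2$ for every $u$, then (13) gives $|\Gamma|\ge rd/16$, and (5) suffices. Otherwise, $d\ge4$ and some edge $uv\in\Gamma$ has $k_u+k_v\le3d/2$. Its term in (11) is at least

$$e^{-3\lambda d}=e^{\lambda(d-4)}/K\ge e^{d-4}/K\ge c\,d^2/K.$$

Decreasing $c_1$ if necessary proves (6). □

### B.3 Upper Bounds in Theorems 1 and 2

Consider one model on a component with at most $q$ vertices. Put

$$z_j=\exp\big(-c_1\tau^2n_j/(2K)\big)\le(\delta/q)^{10j},\qquad\sigma_j=(1+z_j)^{q^2}-1\le8^{-j}\delta/q.$$

By (5), if either of $H,G$ is fixed and the other ranges over all different graphs, then

$$\sum e^{-n_jB(H,G)/2}\le\sum z_j^{|H\Delta G|}\le\sigma_j.\tag{14}$$

If $H$ is the true graph, Markov's inequality applied to $\prod_\ell(P_G/P_H)^s$ shows that (4) fails for a given $G$ with probability at most $e^{-n_jB(H,G)/2}$. So batch $j$ fails to certify the true graph with probability at most $\sigma_j$.

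If $G$ is the true graph, Markov's inequality applied to $\prod_\ell P_H/P_G$ gives

$$\mathbb P(\text{batch }j\text{ certifies }H)\le e^{-n_jB(H,G)/(2s)}.\tag{15}$$

**Error probability.** Step 1 fails with probability at most $\delta/p$. Suppose that it succeeds. There are at most $q/2$ shared components. Their true graphs are certified in every batch, except with probability at most $q\sum_j\sigma_j\le\delta/7$.

Fix an unshared component with true graphs $G_1,G_2$. The two batches are independent. By (15), (6), (14), and $1/(4s)\ge1/2$, it passes stage $J$ with probability at most

$$\sum_{(H_1,H_2)\text{ admissible}}\exp\Big(-\frac{n_J}{2s}\sum_{i=1}^2B(H_i,G_i)\Big)\le e^{-n_J\beta/(4s)}(1+\sigma_J)^2.$$

Since $\tau\max\{1,\lambda\}\ge\lambda/2$ and $\tau\le\lambda$,

$$\frac\beta{4s}\ge\frac{c_1}4\lambda\tau\min\Big\{1,\frac{rd}K\Big\},\qquad\Phi\ge\frac1{\lambda\tau}\max\Big\{1,\frac K{rd}\Big\}\log\frac p\delta.$$

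The passing probability is thus at most $4(\delta/p)^5\le\delta/(4p)$. The total error probability is at most $\delta/2+\delta/7+\delta/4<\delta$. The number of rounds is at most $n_0+2n_J=O(\Phi)$.

**Measurements.** Step 1 uses $pn_0$ measurements. An unshared component passes stage $j$ only if a wrong graph is certified. By (14) and (15), this has probability at most $2\sigma_j$. Its expected number of rounds in Step 2 is therefore at most $n_1+\sum_j2\sigma_jn_{j+1}\le2n_1$.

The shared components cost $O(q\Phi)$ measurements, and the event that Step 1 fails contributes $(\delta/p)\,O(p\Phi)$. Finally, $\Phi=O(n_1+K\tau^{-2}\log(p/q))$ and $q\log(p/q)\le p$, so $q\Phi=O(pn_1)$. Hence $\mathbb E[\mathsf N]=O(p(n_0+n_1))$. □

### B.4 Proof of Theorem 3

We choose the constant in (8) so that each of the five failure events below has probability at most $\delta/5$. The first is the failure of Step 1, which is covered by the proof of Lemma 1.

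**Shared components.** The two marginals on $V_{\rm s}$ coincide. By Hoeffding's inequality, Step 2 discards some shared component with probability at most $q^2\exp(-n\alpha^2e^{-8\omega}/128)$.

**Unshared components.** Fix an unshared component $U$ with $|U|\ge2$. On $U$, put

$$A_{uv}=|\theta^1_{uv}-\theta^2_{uv}|=\theta^1_{uv}+\theta^2_{uv},\qquad w_u=\max_i\sum_v\theta^i_{uv}\in[\alpha,\omega],$$

$$Q=\sum_{u<v}A_{uv}^2e^{-2(w_u+w_v)},\qquad F=n\sum_{u<v}(\theta^1_{uv}-\theta^2_{uv})(\hat\mu^1_{uv}-\hat\mu^2_{uv}).$$

Along the segment from $\theta^2$ to $\theta^1$, Lemma 3 gives $\psi''\ge Q$. By (9) with $s=1/2$,

$$\mathbb E\,e^{-F/2}=\exp\big(n[2\psi(\tfrac12)-\psi(0)-\psi(1)]\big)\le e^{-nQ/4}.$$

If Step 2 retains $U$, then $F\le\frac n4\alpha e^{-4\omega}\sum_{u<v}A_{uv}\le nQ/4$. By Markov's inequality, this has probability at most $e^{-nQ/8}$.

To bound $Q$, put $a_u=\sum_vA_{uv}\ge w_u$ and

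$$\kappa=\min_{\alpha\le w\le\omega}we^{-2w}=\min\{\alpha e^{-2\alpha},\ \omega e^{-2\omega}\}.$$

The symmetric matrix $(A_{uv}/\sqrt{a_ua_v})$ has the eigenvector $(\sqrt{a_u})$ with eigenvalue 1. Its squared Frobenius norm is therefore at least 1, and

$$Q\ge\kappa^2\sum_{u<v}\frac{A_{uv}^2}{a_ua_v}\ge\frac{\kappa^2}2.$$

So Step 2 retains some unshared component with probability at most $pe^{-n\kappa^2/16}$. This proves (8).

**Learning the edges.** Suppose that $\hat V_{\rm s}=V_{\rm s}$, and put $\theta=\theta^1$ and $\zeta=\sqrt{\log(q/\delta)/n}$. Let $h_u=\sum_z\theta_{uz}X_z$, and define $\hat h_u$ likewise.

The loss in Step 3 is 2-Lipschitz in the linear predictor and bounded by $2\omega$. For such a loss, the population risk exceeds the empirical risk by at most $C\omega\sqrt{\log(q/\delta')/n}$, uniformly over $\|w\|_1\le\omega$, with probability at least $1-\delta'$ (Shalev-Shwartz and Ben-David, 2014, Theorem 26.15). Combine this with Hoeffding's inequality at the true parameter and a union bound over $u$. Except with probability $\delta/5$, every excess risk is at most $C\omega\zeta$.

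We have $\mathbb E[X_u\mid X_{-u}]=\tanh h_u$, and $(\log\cosh)''\ge e^{-2\omega}$ on $[-\omega,\omega]$. It follows that $\mathbb E(\hat h_u-h_u)^2\le C\omega e^{2\omega}\zeta$.

Fix $u,v$. Let $a,b$ be the true counterparts of $\hat a,\hat b$, and put $a'=a-\hat a$ and $b'=b-\hat b$. Given the other spins, each value of $X_v$ has probability at least $e^{-2\omega}/2$. Hence

$$\mathbb E\,a'^2\le e^{2\omega}\,\mathbb E(\hat h_u-h_u)^2\le C\omega e^{4\omega}\zeta,$$

and the same bound holds for $b'$. Summing over the four values of $(X_u,X_v)$ gives

$$\mathbb E[T_{uv}\mid X_{-\{u,v\}}]=\frac{\tanh\theta_{uv}\cosh a'\cosh b'+\sinh a'\sinh b'}{\cosh a\cosh b+\tanh\theta_{uv}\sinh a\sinh b}.$$

The denominator lies in $[1,e^{2\omega}]$. The first term of the numerator contributes zero for a non-edge, and at least $e^{-2\omega}\tanh\alpha$ for an edge. Since $|a'|,|b'|\le2\omega$, the second changes $\mathbb E\,T_{uv}$ by at most $e^{4\omega}\mathbb E|a'b'|\le C\omega e^{8\omega}\zeta$.

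Since $|T_{uv}|\le e^{2\omega}$, all sampling errors in Step 4 are at most $Ce^{2\omega}\zeta$, except with probability $\delta/5$. Every decision is then correct once $\zeta\le c\alpha e^{-11\omega}$, that is, once $n\ge Ce^{22\omega}\alpha^{-2}\log(q/\delta)$. □

## C Necessary Conditions for Recovering $E_{\rm s}$

A decoder with $n$ rounds can be simulated from $n$ full samples, so we may assume full samples when bounding $n$. Our ensembles consist of many nearly frozen blocks, as in (Santhanam and Wainwright, 2012; Gangrade et al., 2020). Our perturbations preserve every degree, so that a single flipped spin does not distinguish the competing graphs.

### C.1 Divergence Between Regular Blocks

Let $\mathsf D$ denote the Kullback–Leibler divergence. We use the following standard form of Fano's inequality.

**Lemma 4.** *Let $\mathbb P_1,\dots,\mathbb P_k$ be the one-round laws of pairs in the class with distinct correct answers. Suppose that $\mathsf D(\mathbb P_j\|\mathbb P_0)\le\kappa$ for all $j$. Then a $\delta$-reliable decoder has $n\kappa\ge0.9\log k-\log2$. If $\mathbb P_0$ also belongs to the class and has yet another answer, then $n\kappa\ge\frac12\log(k/\delta)$.*

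*Proof.* Under $\mathbb P_0$, some answer $j$ is returned with probability at most $1/k$, or at most $\delta/k$ in the second case. Under $\mathbb P_j$, it is returned with probability at least $0.9$. Apply data processing and $\mathsf D(\mathrm{Ber}(a)\|\mathrm{Ber}(b))\ge a\log(1/b)-\log2$, noting that $k/\delta\ge10$. □

A *block* is one of the following $d$-regular bipartite graphs, each on $m\le4d$ vertices:

- a *crown*, which is the complete bipartite graph with $d+1$ vertices on each side, minus a perfect matching;
- a *circulant* $R_j$, with vertices $a_i,b_i$ for $i\in\mathbb Z_{2d}$, and edges $a_ib_{i+\ell}$ for $j\le\ell<j+d$.

Write $\partial S$ for the set of edges leaving a vertex set $S$.

**Lemma 5.** *In a block, every $S$ with $|S|\le m/2$ has $|\partial S|\ge d|S|/8$. If also $|S|\ge2$, then $|\partial S|\ge2d-2$.*

*Proof.* The second largest adjacency eigenvalue $\mu_2$ equals 1 for a crown. For a circulant, Fourier diagonalization gives $\mu_2=1/\sin(\pi/(2d))$. Both are at most $d/\sqrt2$. The first claim follows from the Rayleigh quotient bound $|\partial S|\ge(d-\mu_2)|S|(1-|S|/m)$.

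For the second claim, let $S$ have $x\le y$ vertices on the two sides. Bipartiteness gives

$$|\partial S|\ge d|S|-|S|^2/2,\tag{16}$$

which suffices when $2\le|S|\le2d-2$. If $y\ge x+2$, then $|\partial S|\ge d(y-x)\ge2d$. In the remaining case, $y=d$ and $x\in\{d-1,d\}$. No two vertices have the same neighborhood, so $S$ spans at most $(d-1)x+1$ edges. Thus $|\partial S|\ge d^2-(d-2)x-2\ge2d-2$. □

Let $H,G$ be blocks on the same vertices, and let $\theta=\lambda((1-t)\mathbf 1_H+t\mathbf 1_G)$ with $t\in[0,1]$. Put $W(S)=\exp(-2\sum_{u\in S,v\notin S}\theta_{uv})$. Let $\nu$ be the distribution proportional to $W$ on $\{S:|S|\le m/2\}$. Identify $S$ with the configuration that equals $-1$ exactly on $S$. Every $g\ge0$ that is invariant under a global flip satisfies

$$\mathbb E_\theta\,g\le2\,\mathbb E_\nu\,g.\tag{17}$$

**Lemma 6.** *Let $\lambda d\ge128$. If $|T|=2$, then $\nu(T\subseteq S)\le C/K$. If $d\ge128$ and $|T|\le4$, then*

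$$\nu(T\subseteq S)\le C\exp(-2\lambda d|T|+\lambda|T|^2).\tag{18}$$

*Proof.* The normalizer of $\nu$ is at least $W(\emptyset)=1$. If $d<128$, the number of sets $S$ is bounded, and Lemma 5 gives $W(S)\le1/K$ whenever $2\le|S|\le m/2$. This proves the first claim in that case.

Let $d\ge128$. For $S'$ disjoint from $T$, we have $W(S'\cup T)\le W(T)W(S')e^{16\lambda|S'|}$. Therefore

$$\nu(T\subseteq S)\le W(T)\,\mathbb E_\nu\,e^{16\lambda|S|}.$$

Sets of size less than $1/\lambda$ contribute at most $e^{16}$ to this expectation. By Lemma 5, the sets of a given size $k\ge1/\lambda$ contribute at most

$$\binom mk e^{16\lambda k-\lambda dk/4}\le\big(4e\lambda d\,e^{-\lambda d/8}\big)^k\le2^{-k}.$$

So the expectation is bounded. Bounding $W(T)$ by (16) proves (18), and $|T|=2$ gives the first claim. □

**Lemma 7.** *Let $\lambda d\ge128$ and $M=|H\Delta G|\le4K$. If $H\Delta G$ has maximum degree at most $\sqrt M$, then $\mathsf D(P_G\|P_H)\le C\lambda\tau M/K$.*

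*Proof.* Let $f$ be as in Appendix B.2. The divergence is at most its symmetrization, which equals

$$\lambda(\mathbb E_Gf-\mathbb E_Hf)=\lambda^2\int_0^1\operatorname{Var}_{\theta(t)}f\,dt.$$

Substitute $x_u=1-2\cdot\mathbf 1\{u\in S\}$ in $f$. The constant and linear terms cancel because $H$ and $G$ have the same degrees. Hence $|f|$ is at most four times the number of edges of $H\Delta G$ inside $S$.

For $\lambda>1$, (17) and Lemma 6 give $\mathbb E_{\theta(t)}|f|\le CM/K$, which suffices. For $\lambda\le1$, we have $d\ge128$. Two edges cover two, three, or four vertices, so (17) and (18) give

$$\mathbb E_{\theta(t)}f^2\le C\big(M/K+(M/K)^{3/2}+(M/K)^2\big)\le C'M/K.\qquad\square$$

### C.2 Lower Bound in Theorem 1

Fix a sufficiently large absolute constant $\omega_0\ge128$.

**Ensemble 1: One shared edge.** Under $\mathbb P_0$, both graphs are empty. Under each of $\binom p2$ alternatives, both consist of the same single edge. The divergence is at most $2\tau^2$, so Lemma 4 gives

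$$n\ge c\,\tau^{-2}\log(p/\delta).\tag{19}$$

If $\lambda d<\omega_0$, then $K$ is bounded and (19) proves the theorem. From now on, assume $\lambda d\ge\omega_0$.

**Ensemble 2: Structure inside the shared subgraph.** We show that

$$n\ge cK\tau^{-2}\log(q/\delta).\tag{20}$$

Let $E_1=E_2$ consist of $\lfloor q/(2d+2)\rfloor$ disjoint crowns. In each crown, group the missing matching edges into $\lfloor(d+1)/2\rfloor$ disjoint pairs, called *switches*. Toggling a switch replaces the missing edges $ab,a'b'$ by $ab',a'b$. This produces another crown and changes four edges. There are at least $q/12$ switches in total.

If $\lambda\le1$, take as alternatives the pairs obtained by toggling one switch in both graphs. Lemma 7 with $M=4$ and Lemma 4 give (20).

For $\lambda>1$, that argument loses a factor $\lambda$, so we argue directly. Toggling a switch changes the exponent of the model by $\pm\lambda(x_a-x_{a'})(x_b-x_{b'})$. Say that a sample *activates* the switch if this quantity is nonzero. By symmetry, the activation probability $\epsilon$ is the same for all switches and all settings. Activation requires two of the four vertices to lie in $S$. By (17) and Lemma 6, $\epsilon\le C/K\le1/2$. If $d\ge128$, two given switches in one crown are both activated with probability

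$$\epsilon_2\le Ce^{-8\lambda d+16\lambda}\le Ce^{-\lambda d}/K.$$

Select $k$ switches as follows.

- If $d<128$ or $q/\delta\ge d^3$, select one in each crown, so that $k\ge q/(6d)$.
- Otherwise, select all switches of one crown, so that $k\ge d/2$. Here we may assume $n\le K\log d$, since (20) holds if not.

In both cases, $q/\delta\le(k/\delta)^4$.

Let $Y$ count the selected switches that none of the $2n$ samples activates, and put $\mu=\mathbb EY=k(1-\epsilon)^{2n}$. In the first case, the events counted by $Y$ are independent. In the second, the probability of any two of them is at most the product of their probabilities times

$$(1+4\epsilon_2)^{2n}\le\exp(C\lambda d\,e^{-\lambda d})\le2.$$

Thus $\mathbb EY^2\le\mu+2\mu^2$, and $\mathbb P(Y>0)\ge\mu/(1+2\mu)$.

Put the uniform prior on the $2^k$ settings. They give isomorphic graphs, and hence equal partition functions. Toggling a switch that was never activated therefore leaves the posterior unchanged, so the conditional error probability is at least $1/2$ when $Y>0$. Reliability forces $\mu/(1+2\mu)\le2\delta$, and hence $\mu\le4\delta$. Since $\mu\ge ke^{-4n\epsilon}$,

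$$4n\epsilon\ge\log\frac k{4\delta}\ge\frac13\log\frac k\delta\ge\frac1{12}\log\frac q\delta.$$

This proves (20).

**Ensemble 3: Location of the shared subgraph.** It remains to obtain the term $K(rd\lambda\tau)^{-1}\log p$. If $rd>K$, it follows from (19). Assume $rd\le K$, and form $k=\lfloor p/(4d)\rfloor\ge p/(2q)$ groups of $4d$ vertices.

Let $E_1$ be a copy of $R_0$ on every group. Under $\mathbb P_0$, let $E_2$ be a copy of $R_d$ on every group, so that no edge is shared. Under $\mathbb P_j$, replace the $j$-th copy of $R_d$ by $R_{d-r}$. The shared subgraph is then $r$-regular on the $j$-th group, so the pair belongs to $\mathcal I(p,q,d,r)$.

The graph $R_d\Delta R_{d-r}$ has $4rd$ edges and degree $2r$. Lemma 7 and the first part of Lemma 4 give

$$n\ge\frac{cK}{rd\,\lambda\tau}\Big(0.9\log\frac p{2q}-\log2\Big).$$

Since $rd\,\lambda\tau\ge\tau^2$, this and (20) imply

$$\frac K{rd\,\lambda\tau}\log p\le Cn+\frac{CK}{\tau^2}\log\frac q\delta\le C'n.$$

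Together with (19) and (20), this proves $n=\Omega(\Phi)$. □

### C.3 Proof of Proposition 1

If $\lambda d<\omega_0$, Ensemble 1 proves both claims. Otherwise, let $E_1$ consist of $\lfloor p/(2d+2)\rfloor$ crowns. Each of at least $p/12$ alternatives toggles one switch in $E_1$ only. With $E_2$ empty, Lemmas 4 and 7 prove the first claim.

For the second claim, let $E_2$ contain one missing edge $ab$ from every switch. Initially no edge is shared, and toggling a switch makes exactly its edge $ab$ shared. The same two lemmas apply. □

### C.4 Lower Bound in Theorem 2

Use Ensemble 1, and fix a vertex $u$. Put $k=\lfloor(\log p)/(4\tau^2)\rfloor$, and interrupt the decoder just before it would measure $u$ for the $(k+1)$-th time.

For the resulting transcript, let $L_v$ be the likelihood ratio of the alternative with edge $uv$ against $\mathbb P_0$. It is the product of $1+\tau x_ux_v$ over both models and all rounds in which $u$ and $v$ are both observed. Conditioning round by round gives

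$$\mathbb E_0[L_vL_w]=1\quad(v\ne w),\qquad\mathbb E_0L_v^2\le(1+\tau^2)^{2k}\le\sqrt p.$$

The uniform mixture over $v\ne u$ therefore has $\chi^2$-divergence at most $\sqrt p/(p-1)$ from $\mathbb P_0$. For $p\ge8$, its total variation distance from $\mathbb P_0$ is at most $1/3$.

Consider the event that the decoder finishes without interruption and returns $\emptyset$. It has probability at most $\delta$ under the mixture, and hence at most $\delta+1/3$ under $\mathbb P_0$. Under $\mathbb P_0$, the vertex $u$ is thus measured at least $k+1$ times with probability at least $2/3-2\delta>2/5$. Summing over $u$ gives

$$\mathbb E_0[\mathsf N]\ge\frac25\,p\,(k+1)\ge\frac{p\log p}{10\tau^2}.\qquad\square$$
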